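# A Short Proof of the Convergence of an Empirical Error Criterion for Multivariate Density Estimation

Claude

*Autonomous unpublished manuscript*

Marron (*J. Multivariate Anal.* **19** 1–13) proved that the weighted average square error of a kernel density estimator, taken at the sample points, is equivalent in probability to the mean integrated square error. A short proof is given here, in which his 24 types of variance and covariance terms are replaced by one estimate of the effect of deleting an observation. The density and the nonnegative weight are assumed bounded, the kernel is assumed bounded and integrable, and the bandwidth satisfies $h\to0$ and $nh^d\to\infty$. Marron's assumptions of uniform continuity of the density and decay of the kernel are not needed, and a mean square rate of convergence is obtained.

*AMS Subject Classifications:* Primary 62G07; Secondary 62G20.

*Key words and phrases:* Kernel density estimator, average square error, mean integrated square error, Efron–Stein inequality.

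## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors with density $f$ on $\mathbb R^d$, and let $\hat f$ be an estimator of $f$ based on them. For a weight function $w\ge0$, the Mean Integrated Square Error of $\hat f$ is

$$\mathrm{MISE}=E\int[\hat f(x)-f(x)]^2\,w(x)f(x)\,dx. \tag{1.1}$$

In a simulation study, Wegman [10] replaced this quantity by the more easily computed average

$$\widehat{\mathrm{MISE}}=n^{-1}\sum_{j=1}^n[\hat f(X_j)-f(X_j)]^2\,w(X_j). \tag{1.2}$$

The terms of (1.2) are dependent, because the same observations are used to build the estimator and to test it.

Hall [5] justified the replacement for $d=1$, treating kernel estimators by strong approximation. Marron [6] treated kernel estimators in every dimension, for all bandwidths with $h\to0$ and $nh^d\to\infty$. His proof passes to a leave-one-out estimator and expands the variance of the resulting average into 24 types of terms, the hardest of which require a partition of the domain of integration. Marron and Härdle [7] obtained almost sure versions, uniform over sets of smoothing parameters, from higher moment bounds and under further conditions. Such uniformity is not considered here.

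In this paper Marron's theorem is proved without expanding the variance. The Efron–Stein inequality [4] reduces the problem to the change in (1.2) when one observation is deleted. That change is controlled by the Cauchy–Schwarz inequality and the fourth moment of a sum of independent variables.

The Efron–Stein inequality is a familiar tool in this subject. Devroye [3] applied it to the $L_1$ error of the kernel estimator, and Moon et al. [8] to functionals of kernel estimators averaged over the sample. The closest application known to the author is that of Delyon and Portier [2], who treat a centered quadratic average of leave-one-out estimators, written as a $U$-statistic, within a study of integral approximation for smooth densities.

The point of the present argument is that the inequality can be applied to (1.2) as it stands, with the bias and the diagonal terms left in. It then bounds the variance by a multiple of $\mathrm{MISE}/n$. This suffices because $n\,\mathrm{MISE}\to\infty$, a fact that Marron [6, (4.11)] used in the same way for the variances of the individual summands.

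## 2. ASSUMPTIONS AND STATEMENT OF THEOREM

From now on $\hat f$ is the kernel estimator with kernel $K$ and bandwidth $h=h(n)>0$,

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big). \tag{2.1}$$

All functions are Borel measurable. The assumptions, labeled as in [6], are

(K.1) $K$ is Lebesgue integrable and $\int K(u)\,du=1$,

(K.2) $K$ is bounded,

(f.1) $f$ is bounded,

(w.1) $w$ is nonnegative,

(w.2) $w$ is bounded.

The kernel need not be symmetric or nonnegative. Marron's condition (K.3), that $\int K^2<\infty$, follows from (K.1) and (K.2). His remaining conditions, that $\|u\|\,|K(u)|$ be bounded at infinity and that $f$ be uniformly continuous, are not imposed.

**THEOREM 1.** *Assume* (K.1), (K.2), (f.1), (w.1), *and* (w.2), *and let $h\to0$ and $nh^d\to\infty$ as $n\to\infty$. Then*

$$\widehat{\mathrm{MISE}}=\mathrm{MISE}+o_p(\mathrm{MISE}). \tag{2.2}$$

*If $\int wf^2>0$, then moreover*

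$$E\bigg[\frac{\widehat{\mathrm{MISE}}}{\mathrm{MISE}}-1\bigg]^2=O\Big(h^d+\frac1{nh^d}\Big). \tag{2.3}$$

The bandwidth condition is the one called "$h$ is between $n^{-1/d}$ and 1" in [6], so (2.2) contains Theorem 1 of that paper.

If $\int wf^2=0$, then $wf=0$ almost everywhere. In that case (1.1) is zero, (1.2) is zero almost surely, and (2.2) is trivial. It is therefore assumed below that $\int wf^2>0$. By Chebyshev's inequality, only (2.3) has to be proved.

## 3. PROOF OF THEOREM 1

Write $M=\mathrm{MISE}$ and $A=\widehat{\mathrm{MISE}}$, and put

$$\delta=\frac1{nh^d},\qquad k(u)=\delta K(u/h),\qquad e(x)=\hat f(x)-f(x)=\sum_{i=1}^nk(x-X_i)-f(x).$$

The letter $C$ denotes constants depending only on $K$, $f$, and $w$. Throughout, $n$ is taken sufficiently large; in particular $n\ge3$ and $\delta\le1$. Since $\int|k|=n^{-1}\int|K|$ and $f$ is bounded, for every $x$,

$$|k(x)|\le C\delta,\qquad nE|k(x-X_1)|\le C,\qquad nE|k(X_1-x)|\le C. \tag{3.1}$$

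In particular the bias $b(x)=Ee(x)$ satisfies $|b(x)|\le C$.

First, $M$ is bounded from below by the classical variance calculation (compare Rosenblatt [9]). By (3.1), uniformly in $x$,

$$\delta^{-1}\operatorname{var}\hat f(x)=\int K(u)^2f(x-hu)\,du+O(h^d).$$

Because $wf$ is bounded and translation is continuous in $L_1$, the integral $\int f(x-hu)w(x)f(x)\,dx$ is bounded and tends to $\int wf^2$ for each $u$. By dominated convergence,

$$\delta^{-1}\int\operatorname{var}\hat f(x)\,w(x)f(x)\,dx\to\int K^2\int wf^2>0.$$

Now $M=\int(b^2+\operatorname{var}\hat f)\,wf$. Hence, with $r(x)=b(x)^2+\delta$,

$$\delta\le CM,\qquad \int r(x)w(x)f(x)\,dx\le CM. \tag{3.2}$$

Next, the mean of $A$ is compared with $M$. Let $X_0$ be a further independent observation from $f$, and set

$$Y=e(X_1)-k(0)+k(X_1-X_0).$$

This is the error at $X_1$ of the estimator built from $X_0,X_2,\dots,X_n$. Thus $M=E[Y^2w(X_1)]$, while $EA=E[e(X_1)^2w(X_1)]$ by symmetry. Since $|Y-e(X_1)|\le C\delta$, the triangle inequality in $L_2$ and (3.2) give

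$$|(EA)^{1/2}-M^{1/2}|\le C\delta\le C\delta^{1/2}M^{1/2}.$$

Therefore

$$|EA/M-1|\le C\delta^{1/2}. \tag{3.3}$$

Finally, (3.2) gives $(nM)^{-1}\le Ch^d$. Since

$$E(A/M-1)^2=M^{-2}\operatorname{var}(A)+(EA/M-1)^2,$$

the bound (2.3) follows from (3.3) and the next result.

**THEOREM 2.** *With the assumptions of Theorem* 1,

$$\operatorname{var}\big(\widehat{\mathrm{MISE}}\big)=O(\mathrm{MISE}/n).$$

## 4. PROOF OF THEOREM 2

Deleting $X_1$ from both sums in $A$, without changing the normalization, leaves

$$A'=n^{-1}\sum_{j=2}^n[e(X_j)-k_j]^2\,w(X_j),\qquad\text{where } k_j=k(X_j-X_1).$$

This is a function of $X_2,\dots,X_n$ alone, and the Efron–Stein inequality states that

$$\operatorname{var}(A)\le nE(A-A')^2. \tag{4.1}$$

For completeness, here is the standard martingale proof (see [1, Section 3.1]). Let $E_i$ denote conditional expectation given $X_1,\dots,X_i$, with $E_0=E$, and let $A^{(i)}$ be defined like $A'$ but with $X_i$ deleted. The operators $E_i-E_{i-1}$ are mutually orthogonal projections in $L_2$, and $(E_i-E_{i-1})A^{(i)}=0$. Hence

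$$\operatorname{var}(A)=\sum_{i=1}^nE\big[(E_i-E_{i-1})(A-A^{(i)})\big]^2\le\sum_{i=1}^nE(A-A^{(i)})^2,$$

which is (4.1) by symmetry.

Subtraction gives

$$n(A-A')=e(X_1)^2w(X_1)+T,\qquad T=\sum_{j=2}^nk_j\,[2e(X_j)-k_j]\,w(X_j). \tag{4.2}$$

By (4.1), it is enough to show that each of the two terms in (4.2) has second moment at most $CM$.

One moment calculation is needed. Fix $x$, let $g(y)$ be either $k(x-y)$ or $|k(y-x)|$, and put $\xi_i=g(X_i)-Eg(X_i)$. By (3.1), $|\xi_i|\le C\delta$ and $nE\xi_1^2\le C\delta$. As the $\xi_i$ are independent and centered,

$$E\Big(\sum_{i=3}^n\xi_i\Big)^4\le nE\xi_1^4+3(nE\xi_1^2)^2\le C\delta^2.$$

Since $|\xi_1+\xi_2|\le C\delta$, it follows that $E_2(\sum_{i=1}^n\xi_i)^4\le C\delta^2$, where $E_2$ integrates out $X_3,\dots,X_n$.

For the first choice of $g$, $\sum\xi_i=e(x)-b(x)$. For the second, $\sum\xi_i=S(x)-ES(x)$, where

$$S(x)=\sum_{j=1}^n|k(X_j-x)|,$$

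and $ES(x)\le C$ by (3.1). Consequently

$$E_2\,e(x)^4\le Cr(x)^2,\qquad E_2\,S(x)^2\le C. \tag{4.3}$$

These bounds hold for all values of $x$, $X_1$, and $X_2$, so they may be used with $x=X_1$ or $x=X_2$.

For the first term of (4.2), use (4.3), the boundedness of $r$ and $w$, and (3.2):

$$E[e(X_1)^4w(X_1)^2]\le C\int r^2w^2f\le C\int rwf\le CM. \tag{4.4}$$

For the second term, the Cauchy–Schwarz inequality with weights $|k_j|$, together with $k_j^2\le C\delta$ and (w.2), yields

$$T^2\le C\,S(X_1)\sum_{j=2}^n|k_j|\,[e(X_j)^2+\delta]\,w(X_j).$$

By the conditional Cauchy–Schwarz inequality and (4.3),

$$E_2\big\{S(X_1)[e(X_2)^2+\delta]\big\}\le Cr(X_2).$$

The indices $j=2,\dots,n$ contribute equally to the expectation, and $|k_2|\,w(X_2)$ depends only on $X_1$ and $X_2$. Hence, by (3.1) and (3.2),

$$\begin{aligned}
ET^2&\le Cn\,E\big[\,|k(X_2-X_1)|\,r(X_2)\,w(X_2)\big]\\
&=C\int nE|k(x-X_1)|\;r(x)w(x)f(x)\,dx\le CM.
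\end{aligned} \tag{4.5}$$

Inserting (4.2), (4.4), and (4.5) in (4.1) gives $\operatorname{var}(A)\le CM/n$. This proves Theorem 2, and with it Theorem 1. ∎

*Remark.* The leave-one-out statement, Theorem 2 of [6], also follows. Let $\hat f_j$ be the kernel estimator with bandwidth $h$ based on the $n-1$ observations other than $X_j$, and let $L$ be (1.2) with $\hat f_j(X_j)$ in place of $\hat f(X_j)$. Then

$$(1-n^{-1})[\hat f_j(X_j)-f(X_j)]=e(X_j)-k(0)+n^{-1}f(X_j).$$

Since $n^{-1}\le\delta$ once $h\le1$, the triangle inequality and (3.2) give

$$|(1-n^{-1})L^{1/2}-A^{1/2}|\le C\delta=o(M^{1/2}).$$

Thus $L=M+o_p(M)$ under the assumptions of Theorem 1.
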